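# A Short Convergence Proof for Functional Gain Working Set Selection in LS-SVM

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bo, Jiao, and Wang showed that sequential minimal optimization (SMO) with functional gain (FG) working set selection converges to the dual solution of the least squares support vector machine (LS-SVM). This letter gives a proof consisting of one chain of inequalities and one matrix inversion, under the same assumptions: a positive semidefinite kernel matrix and a regularization parameter $C>0$. Each iterate is the exact LS-SVM solution for perturbed targets, and the gain of the next step bounds the perturbation. The proof needs no subsequences, no strong convexity estimate, and no comparison with the maximum violating pair (MVP). It allows any choice of the first working index and also gives convergence of a bias estimate.**

***Index Terms*—Convergence, functional gain, least squares support vector machine (LS-SVM), sequential minimal optimization (SMO).**

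## I. Introduction

Training an LS-SVM [1] amounts to solving one linear system. Keerthi and Shevade [2] solved it by SMO, updating the MVP at each iteration. Following work on ordinary SVMs [3], [4], Bo, Jiao, and Wang [5] fixed one index and chose its partner to maximize the gain in the dual objective. Their main result [5, Theorem 2] is that the resulting sequence converges to the optimum.

The proof in [5] analyzes limit points. López and Suykens [6] proved convergence and a linear rate for first and second order selection in LS-SVM classifiers. López and Dorronsoro [7] simplified the convergence proof for box-constrained SVMs, and Torres-Barrán *et al.* [8] adapted their argument to conjugate SMO. Ramesh *et al.* [9] gave a short analysis of the MVP rule through a Polyak–Łojasiewicz (PL) inequality.

We work directly with the linear system. If the bias is estimated by the gradient component at the first working index, then the gains that the FG rule compares are the weighted squares of the residuals of that system. The gains tend to zero, so the residuals do too, and inverting the system finishes the proof.

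The ingredients have precedents. Deducing small residuals from a monotone bounded objective is the classical argument for Southwell's relaxation method, which goes back to Temple [10]; see [11, Theorem 2] for a quantitative version. Estimating the multiplier by the partial derivative at a reference index appears in Lee and Yun [12, Sec. 3.3], for a different two-coordinate method. The contribution here is to combine these ideas into a direct proof for the FG rule.

## II. Convergence of SMO Using FG

Let $\{\mathbf x_i,y_i\}_{i=1}^{\ell}$ be the training samples, let $\mathbf K$ be their symmetric positive semidefinite kernel matrix, and let $C>0$. Then $\mathbf H=\mathbf K+\mathbf I/C$ is positive definite. Writing $\mathbf 1$ for the all-ones vector, the dual problem of LS-SVM is

$$
\max\Big\{D(\boldsymbol\alpha)=\mathbf y^T\boldsymbol\alpha-\tfrac12\boldsymbol\alpha^T\mathbf H\boldsymbol\alpha\Big\}\qquad\text{s.t.}\quad \mathbf 1^T\boldsymbol\alpha=0. \tag{1}
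$$

With $\mathbf F(\boldsymbol\alpha)=\mathbf y-\mathbf H\boldsymbol\alpha$, expanding the quadratic gives

$$
D(\boldsymbol\alpha+\mathbf d)-D(\boldsymbol\alpha)=\mathbf d^T\mathbf F(\boldsymbol\alpha)-\tfrac12\mathbf d^T\mathbf H\mathbf d. \tag{2}
$$

We first recall the standard description of the solution and of the algorithm, with the verifications included. The coefficients and the bias of the LS-SVM satisfy

$$
\mathbf A\begin{bmatrix}\boldsymbol\alpha^*\\ b^*\end{bmatrix}=\begin{bmatrix}\mathbf y\\ 0\end{bmatrix},\qquad \mathbf A=\begin{bmatrix}\mathbf H&\mathbf 1\\ \mathbf 1^T&0\end{bmatrix}. \tag{3}
$$

The matrix $\mathbf A$ is invertible: if $\mathbf H\mathbf d+b\mathbf 1=\mathbf 0$ and $\mathbf 1^T\mathbf d=0$, then $\mathbf d^T\mathbf H\mathbf d=0$, so $\mathbf d=\mathbf 0$ and $b=0$. Since $\mathbf F(\boldsymbol\alpha^*)=b^*\mathbf 1$, the right side of (2) at $\boldsymbol\alpha^*$ is negative for every $\mathbf d\ne\mathbf 0$ with $\mathbf 1^T\mathbf d=0$. Hence $\boldsymbol\alpha^*$ is the unique optimal solution of (1).

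Write $\mathbf F^k=\mathbf F(\boldsymbol\alpha^k)$ and

$$
h(i,j)=\frac2C+K_{ii}+K_{jj}-2K_{ij}>0.
$$

An SMO step on a pair $i\neq j$ subtracts $t$ from $\alpha_i^k$ and adds $t$ to $\alpha_j^k$, which preserves the constraint. By (2), it changes $D$ by $t(F_j^k-F_i^k)-\frac12h(i,j)t^2$. The best step and its gain are therefore

$$
t^{\rm opt}=\frac{F_j^k-F_i^k}{h(i,j)},\qquad g^k(i,j)=\frac{(F_j^k-F_i^k)^2}{2h(i,j)}. \tag{4}
$$

For $i=j$ both quantities are zero and the iterate does not move.

**Algorithm 1: SMO using FG [5]**

Start from $\boldsymbol\alpha^0=\mathbf 0$. For $k=0,1,2,\ldots$, do the following.

1) Choose an index $v_1$ maximizing $|F_i^k|$.

2) Choose an index $v_2$ maximizing $g^k(v_1,i)$ over $i=1,\ldots,\ell$.

3) Obtain $\boldsymbol\alpha^{k+1}$ by the step (4) on the pair $(v_1,v_2)$.

Ties are broken arbitrarily, and $v_1,v_2$ depend on $k$. As usual for an asymptotic statement, the stopping test is omitted. The following theorem contains [5, Theorem 2].

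*Theorem 1:* Let $\mathbf K$ be positive semidefinite and $C>0$. The sequence $\{\boldsymbol\alpha^k\}$ generated by Algorithm 1 converges to the optimal solution $\boldsymbol\alpha^*$ of (1), and $b^k=F_{v_1}^k$ converges to $b^*$. The same holds for any feasible $\boldsymbol\alpha^0$ and any choice of $v_1$ at each iteration.

*Proof:* Put $\mathbf r^k=\mathbf F^k-b^k\mathbf 1$ and $M=\max_{i,j}h(i,j)$. By (4) and step 2), every index $i$ satisfies

$$
\frac{(r_i^k)^2}{2M}\le g^k(v_1,i)\le g^k(v_1,v_2)=D(\boldsymbol\alpha^{k+1})-D(\boldsymbol\alpha^k). \tag{5}
$$

Thus $D(\boldsymbol\alpha^k)$ is nondecreasing. It is bounded above by $D(\boldsymbol\alpha^*)$, so its increments tend to zero, and (5) gives $\mathbf r^k\to\mathbf 0$. The definition of $\mathbf r^k$ reads $\mathbf H\boldsymbol\alpha^k+b^k\mathbf 1=\mathbf y-\mathbf r^k$, and we have $\mathbf 1^T\boldsymbol\alpha^k=0$. Therefore

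$$
\begin{bmatrix}\boldsymbol\alpha^k\\ b^k\end{bmatrix}=\mathbf A^{-1}\begin{bmatrix}\mathbf y-\mathbf r^k\\ 0\end{bmatrix}\longrightarrow\mathbf A^{-1}\begin{bmatrix}\mathbf y\\ 0\end{bmatrix}=\begin{bmatrix}\boldsymbol\alpha^*\\ b^*\end{bmatrix}. \tag{6}
$$

This proves Theorem 1. ∎

Since $\mathbf r^k\to\mathbf 0$, the stopping test $\max_iF_i^k-\min_iF_i^k\le\epsilon$ is met after finitely many iterations for every $\epsilon>0$.

Inequality (5) also yields a linear rate. Rates of this kind are known [6], [9], and Theorem 1 does not depend on the one below. We include it to show that it follows from the same inequality.

*Theorem 2:* In the setting of Theorem 1, the gap $\delta_k=D(\boldsymbol\alpha^*)-D(\boldsymbol\alpha^k)$ satisfies

$$
\delta_{k+1}\le\Big(1-\frac1{CM\ell}\Big)\delta_k\qquad\text{for all }k\ge0.
$$

*Proof:* Let $\mathbf d=\boldsymbol\alpha^*-\boldsymbol\alpha^k$. Then $\mathbf 1^T\mathbf d=0$, so $\mathbf d^T\mathbf F^k=\mathbf d^T\mathbf r^k$. Using in turn (2) with $\mathbf H\succeq\mathbf I/C$, completion of the square, and (5), we get

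$$
\delta_k\le\mathbf d^T\mathbf r^k-\frac{\|\mathbf d\|_2^2}{2C}\le\frac C2\|\mathbf r^k\|_2^2\le CM\ell\,(\delta_k-\delta_{k+1}).
$$

Rearranging proves the claim. ∎

## III. Comparative Study

All the proofs discussed below use the gain of an SMO step and the monotonicity of the objective. They differ in how they get from small gains to convergence of the iterates. In Theorem 1, that passage is (5) and (6).

*Limit point proofs.* The proof in [5] proceeds through the following stages:

- a comparison of the FG and MVP gains;
- a bound on the step length;
- compactness of a level set and extraction of a convergent subsequence;
- a further subsequence on which the working set is constant;
- a three-term decomposition taken from [2];
- a contradiction argument that recovers the whole sequence.

The simplified argument of [7], in the form given in [8, Proposition 1], retains the MVP comparison, the extraction of a limit point, and a contradiction argument for its optimality. Theorem 1 uses none of these stages. The arguments of [7] and [8] do handle box constraints, which ours does not.

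Our proof also avoids a step of [5] that needs repair. Inequality (17) there asserts that the selected pair has at least the gain of every pair. Take the linear kernel, scalar inputs $(3,0,0)$, targets $(2,1,-1)$, and $C=1$. The first iteration selects $(1,3)$ with gain $9/22$, whereas the pair $(2,3)$ has gain $1$. Restricting that inequality to the MVP repairs the argument. In (5), we compare only pairs containing $v_1$, which are exactly the pairs that the algorithm examines.

*Contraction proofs.* The convergence theorem can also be derived from the analysis of [9, Theorem 2.3]. That route first compares FG with MVP and identifies the MVP step with steepest descent in the 1-norm. It then obtains a proximal PL inequality from strong convexity, contracts the objective gap, and converts the gap into a distance. Even when specialized to (1), a contraction proof must bound the objective gap by the gain, as in Theorem 2, and then bound the distance by the gap. Theorem 1 needs neither estimate.

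The Gauss–Southwell theorem [11, Theorem 2] does not apply as it stands. The matrix $\mathbf A$ is indefinite, and the positive definite system obtained by eliminating $\alpha_{v_1}$ changes with $v_1$. In (6), a change of $v_1$ affects only $b^k$ and $\mathbf r^k$, while $\mathbf A$ stays fixed.

This comparison rests on the texts of [5], [8], [9], and [11]. The proofs in [2], [6], [7], and [10] were not examined at first hand.

## IV. Conclusion

For a positive semidefinite kernel matrix and $C>0$, the convergence of SMO using FG follows from two facts: the gain bounds the residual of the LS-SVM system, and that system is invertible. The proof establishes the theorem of Bo, Jiao, and Wang in full. It also shows that convergence comes from the choice of the second working index alone, so the first may be chosen freely.
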